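# Separating a Replay Buffer From Its Behavior Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replay buffer has the same occupancy measure as one averaged behavior policy, and Fan and Ramadge (2021) bound the critic's error by the mismatch between that policy and the target. If the episodes were sampled from the averaged policy, importance sampling would remove a small mismatch bias, and Monte Carlo regression would find the best linear critic. We prove that no estimator can do either on an actual buffer, even one filled by two known stochastic policies. The mismatch bias, with a sharp constant, is unavoidable until the number of episodes is exponential in the horizon. At zero mismatch, the sign of the policy gradient stays undetectable just as long. We also determine the optimal trade-off between the critic's approximation factor and its variance.

## 1 Introduction

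An off-policy actor-critic algorithm learns from episodes produced by many past policies. Fan and Ramadge (2021) summarize these by a single Markov policy $\pi^D$ with the same occupancy measure. For a target policy $\pi$ and horizon $H=1/(1-\gamma)$, they bound the evaluation error by a Bellman error term, a sampling term, and a bias $2HL_{\mathcal A}w$. Here $L_{\mathcal A}$ is the Lipschitz constant of the Q function in the action, and $w$ is the average Wasserstein distance between $\pi$ and $\pi^D$.

This bound uses the buffer one transition at a time. The buffer stores whole trajectories, so one may hope to do much better. On trajectories of $\pi^D$, importance sampling removes the bias at polynomial cost when the policies are close, and full returns make bootstrapping unnecessary. We ask whether these improvements survive when $\pi^D$ is only an average.

We show that they do not, and we measure the loss sharply. First, the minimax bias in estimating the return is $HL_{\mathcal A}w$, even if $\pi/\pi^D$ is uniformly close to one and exponentially many episodes are available. The bias term can therefore be halved but not reduced further. Second, even when $\pi=\pi^D$, finding the sign of a policy gradient of size $H/4$ takes exponentially many episodes. Third, when $\pi=\pi^D$, the best approximation factor for a linear critic with sampling error $\sqrt{M/N}$ is asymptotically
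$$\big(1-\gamma^{(\log M)/\kappa}\big)^{-1/2},$$
where $N$ is the number of episodes and $\kappa$ bounds the divergence from the target to each individual policy in the buffer.

Our lower bounds give the estimator complete trajectories, the policy behind each trajectory, and the exact occupancy measure. They use at most four actions and two buffer policies, both with full support. They hold for every estimator, and hence for every replay sampling strategy.

## 2 Preliminaries

### 2.1 Reinforcement learning

Consider a discounted MDP with initial distribution $\rho_0$, transition kernel $T$ and discount $\gamma\ge1/2$. Rewards lie in $[-1,1]$ and may be random. Write $z=(s,a)$. For a Markov policy $\pi$, let
$$Q^\pi(z)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,z_0=z\Big],\qquad J(\pi)=\mathbb E_{s\sim\rho_0,\,a\sim\pi}Q^\pi(s,a).$$
The normalized occupancy measure is $\rho^\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi(z_t\in\cdot)$.

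### 2.2 The replay buffer and its behavior policy

The buffer consists of $N$ independent infinite trajectories, one from each of the Markov policies $\pi^1,\dots,\pi^N$. These policies are fixed in advance. The target $\pi$ need not be one of them.

Let $\mu=N^{-1}\sum_e\rho^{\pi^e}$, with state marginal $\mu_{\mathcal S}$. The *averaged behavior policy* $\pi^D(\cdot|s)$ is the conditional law of the action given the state under $\mu$. Averaging the flow equations of the $\pi^e$ gives
$$\mu_{\mathcal S}=(1-\gamma)\rho_0+\gamma\int T(\cdot|z)\,\mu(dz).\tag{1}$$
Hence $\mu=\rho^{\pi^D}$ (Fan and Ramadge, 2021, Lemma 1).

## 3 Related work

Three lines of work bear on our question.

**Averaged policies.** Replacing a mixture of policies by a Markov policy goes back to Derman and Strauch (1966). Chen et al. (2019) pool several behavior policies for evaluation. Laroche et al. (2022) prove the occupancy equivalence in general spaces and apply it to replay buffers. They point out that the trajectory laws can differ. We determine what this difference costs.

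**Lower bounds.** Mou et al. (2020) and Amortila et al. (2023) show that the approximation factor of temporal-difference (TD) learning is necessary, up to constants, for independent transitions. These bounds do not cover trajectories, where multi-step methods can reduce the factor (Duan and Wainwright, 2022). For trajectories, Jia et al. (2024) prove exponential hardness with a concentrability coefficient polynomial in the horizon. Jajoo (2026) proves it under history-dependent logging with bounded coverage constants, using resets that erase the signal.

Our construction also erases a signal, but the target and the buffer erase it at the same rate. In our zero-mismatch results the concentrability coefficient is exactly one. Like Foster et al. (2022) and Jia et al. (2024), we hide a latent state behind random labels. The contrast between a drifting and a diffusing walk on a cycle is familiar from Diaconis et al. (2000).

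**Multi-step estimators.** Our upper bounds combine known ideas. These are importance sampling (Precup et al., 2000), Bellman equations at stopping times (Yu et al., 2018), and the projection argument of Tsitsiklis and Van Roy (1997, 1999). Chatterjee and Diaconis (2018) identify KL divergence as the scale of importance sampling. Hu and Wager (2023) use windows of logarithmic length in partially observed models. Rowland et al. (2020) study trade-offs among off-policy update rules. What is new here is the lower bounds, and the fact that they meet these estimators in the leading constant.

## 4 Policy evaluation error of arbitrary estimators

### 4.1 Problem setup

**Notation.** An *estimator* is any possibly randomized function of the labeled trajectories and of $(\gamma,\rho_0,\mu,\pi,\pi^1,\dots,\pi^N)$. When it estimates $Q^\pi$, it is also given a finite-dimensional linear space $\mathcal F$ of critics. Its output need not lie in $\mathcal F$.

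Let $\|\cdot\|$ be the $L^2(\mu)$ norm. We study guarantees of the form
$$\big(\mathbb E\|\hat Q-Q^\pi\|^2\big)^{1/2}\le\alpha\,\min_{f\in\mathcal F}\|f-Q^\pi\|+\sqrt{M/N}.\tag{2}$$
The *approximation factor* $\alpha$ measures bias, and $M$ measures variance.

**Assumptions.** Section 4.2 uses the Lipschitz assumption of Fan and Ramadge. Section 4.3 uses the following three conditions instead.

- **(A1) Mismatch.** $\pi\le C\pi^D$, where $C\ge1$ and $\lambda:=\gamma C<1$.
- **(A2) Spread.** For all $e$ and $s$, $\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi^e(\cdot|s))\le\kappa$ and $\pi(\cdot|s)\le\Lambda\pi^e(\cdot|s)$.
- **(A3) Bounded features.** $\sup|f|\le B\|f\|$ for all $f\in\mathcal F$, where $B\ge1$.

Condition (A1) compares the target with the average, while (A2) compares it with each episode's policy. The case $C=1$ means $\pi=\pi^D$.

### 4.2 The policy mismatch bias

**Theorem 1.** *Consider instances with rewards in $[0,1]$, with $Q^\pi(s,\cdot)$ $L_{\mathcal A}$-Lipschitz for every $s$, and with $\mathbb E_{s\sim\mu_{\mathcal S}}W_1(\pi(\cdot|s),\pi^D(\cdot|s))=w$.*

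*(a) The average discounted return $\bar J$ of the buffer satisfies*
$$\mathbb E|\bar J-J(\pi)|\le HL_{\mathcal A}w+\frac{H}{2\sqrt N}.$$

*(b) For every $\eta>0$ there is $H_0$ such that the following holds. Let $H\ge H_0$, $\;16(\log H)/H\le\kappa\le1$, and let $N\le e^{\kappa H/4}$ be even. Let $L_{\mathcal A}\ge H$ and $0<w\le1/(4L_{\mathcal A})$. There is a family of such instances, with deterministic rewards and four actions in $[-2,2]$, in which*
$$\mathrm{KL}(\pi^D\|\pi^e)=\kappa,\qquad|\pi/\pi^D-1|\le4L_{\mathcal A}w$$
*at every state. Every estimator satisfies, on some member of the family,*
$$\mathbb E|\hat J-J(\pi)|\ge(1-\eta)HL_{\mathcal A}w.$$

Part (a) is the performance difference lemma (Kakade and Langford, 2002). Part (b) says that when the bias dominates, making no correction at all is asymptotically minimax.

Any critic $\hat Q$ yields the estimate $\hat J=\mathbb E_{\rho_0,\pi}\hat Q$. Thus the error studied by Fan and Ramadge, $\mathbb E_{\rho_0,\pi^D}|\hat Q-Q^\pi|$, has worst-case expectation at least $(1-\eta)HL_{\mathcal A}w/(1+4L_{\mathcal A}w)$.

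**Normalization.** Fan and Ramadge take $L_{\mathcal A}$ proportional to $H$, which is the scale covered by (b). Their bound is vacuous once $w>1/L_{\mathcal A}$, so (b) covers the useful range of $w$ up to a constant factor.

The same family defeats the actor at zero mismatch.

**Corollary 1.** *Let $\eta,H,\kappa,N$ be as in Theorem 1(b). There is a family of instances and a known one-parameter policy $\pi_\epsilon$ with $\pi_0=\pi^D$. At $\epsilon=0$ its score $\partial_\epsilon\log\pi_\epsilon$ is $\pm1$, and $|\partial_\epsilon J(\pi_\epsilon)|\ge H/4$. On some member, any estimator gets the sign of this derivative wrong with probability at least $1/2-\eta$.*

### 4.3 The bias-variance trade-off of the critic

Let $\alpha^*(M,N)$ be the infimum of those $\alpha$ for which some estimator satisfies (2) on every $N$-episode instance obeying (A1)–(A3).

**Theorem 2.** *Fix $\theta\in[0,1)$, $\Lambda\ge15$ and $\eta>0$. Set $C=\gamma^{-\theta}$ and $B=H$. There are constants $k$ and $H_0$ such that, for all $H\ge H_0$, $\kappa\in(0,1]$, $M\ge H^k$ and even $N\ge H^2M$,*
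$$\frac{1-\eta}{1-(\gamma C)^{(\log M)/\kappa}}\;\le\;\alpha^*(M,N)^2\;\le\;\frac{1+\eta}{1-(\gamma C)^{(\log M)/\kappa}}.$$
*The lower bound needs only two buffer policies and a one-dimensional $\mathcal F$.*

**Interpretation.** The averaged policy determines the base $\gamma C$. The individual policies determine the exponent $(\log M)/\kappa$, which is the number of consecutive steps one can afford to correct.

At zero mismatch ($\theta=0$), the theorem gives
$$\alpha^*(M,N)^2\asymp1+\frac{\kappa H}{\log M}.\tag{3}$$
For fixed $\kappa$ and polynomial $M$, no method improves on the factor $\sqrt H$ of one-step TD by more than order $\sqrt{\log H}$. A bounded factor requires $M=e^{\Omega(\kappa H)}$.

**The construction.** The state contains a walker on a cycle and a hidden register of the last $n$ bits seen. The reward reads the oldest bit. Whenever the walker visits zero, the register is replaced by a fake history with the same distribution.

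Half of the episodes drift clockwise and half drift counterclockwise. Their averaged policy is the symmetric walk. All three walks have the same state distribution, so they visit zero equally often.

Choose the cycle length much larger than $\sqrt n$ and much smaller than the distance a drifting walk travels in $n$ steps. The symmetric walk visits zero in rare clusters, so its register is usually truthful. A drifting walk visits zero regularly, so its oldest bit is almost always fake.

### 4.4 Comparison with episodes from the averaged policy

**Proposition 1.** *Suppose all $N$ episodes are sampled from $\pi^D$ itself.*

*(a) If $|\pi/\pi^D-1|\le H^{-1/2}$, then $J(\pi)$ can be estimated with root mean squared error at most $3H/\sqrt N$.*

*(b) The derivative in Corollary 1 can be estimated with root mean squared error at most $H^{3/2}/\sqrt N$.*

*(c) Under (A1) and (A3), the guarantee (2) holds with $\alpha=1$ and $M=4B^2H^2$.*

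The two data sources below have identical occupancy measures.

| Task | Episodes from $\pi^D$ | Worst-case replay buffer |
|---|---|---|
| $J(\pi)$, with $\pi/\pi^D$ within $H^{-1/2}$ of one | error at most $3H/\sqrt N$ | error $\Omega(\sqrt H)$ for $N\le e^{\kappa H/4}$ |
| Sign of the gradient in Corollary 1 | $O(H)$ episodes | $e^{\Omega(\kappa H)}$ episodes |
| $Q^{\pi^D}$, with $M=H^k$ | $\alpha=1$ | $\alpha\asymp\sqrt{1+\kappa H/\log H}$ |

## 5 Practical evaluation strategies

### 5.1 A stopped multi-step critic

The upper bound in Theorem 2 is attained by multi-step least-squares TD that bootstraps early when the importance weight becomes large. It does not use $\mu$ or $\pi^D$.

**Algorithm 1.** The inputs are a basis $\phi$ of $\mathcal F$, a depth $n\ge1$ and a threshold $K\ge1$.

1. In each episode $e$, independently draw a time $i$ with probability $(1-\gamma)\gamma^i$. Relabel that time as $0$.
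2. Set $R_t=\prod_{j=1}^t\frac{d\pi}{d\pi^e}(a_j|s_j)$ and $\tau=\min\{n,\ \inf\{t:R_t>K\}\}$.
3. Form
$$A_e=\phi(z_0)\big(\phi(z_0)-\gamma^\tau R_\tau\phi(z_\tau)\big)^\top,\qquad Y_e=\phi(z_0)R_\tau\sum_{t<\tau}\gamma^tr_t.$$
4. Let $\hat A,\hat Y$ be the averages over episodes. Output $\phi^\top\hat A^{-1}\hat Y$ clipped to $[-H,H]$, or $0$ if $\hat A$ is singular.

**Proposition 2.** *Assume (A1)–(A3). For $\eta\in(0,1]$, set*
$$K=e^{(1+\eta)n\kappa},\qquad\zeta=e^{-\eta^2n\kappa/(4\Lambda)},\qquad\chi=\lambda^{n/2}+\sqrt{\zeta/(1-\lambda)}.$$
*If $\chi<1$, Algorithm 1 satisfies (2) with*
$$\alpha=(1-\chi^2)^{-1/2},\qquad M=104\,B^4H^2\Lambda K/(1-\chi)^4.$$

### 5.2 Merit of a small spread

Fan and Ramadge explain recency-based sampling, such as the scheme of Wang and Ross (2019), by smaller mismatch and more balanced weights. Theorem 2 identifies a third quantity that matters. Policies on opposite sides of the target cancel in $\pi^D$, but they do not cancel in $\kappa$.

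By (3), a zero-mismatch buffer guarantees a bounded approximation factor at polynomial variance exactly when $\kappa=O((\log H)/H)$. Discarding episodes from distant policies can therefore improve the attainable factor even when the mismatch is already zero.

## 6 Conclusion

The averaged behavior policy describes the transitions in a replay buffer, but its trajectories can be exponentially more informative than the buffer's. As a result, the mismatch bias is unavoidable under near-perfect overlap, and a bootstrapping bias remains at zero mismatch.

These are worst-case results for long horizons, with no regularity assumed in the state. The upper bounds require policies fixed in advance, and Theorem 2 does not cover $\gamma C\ge1$.

## References

- P. Amortila, N. Jiang, C. Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.
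- S. Chatterjee, P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- X. Chen, L. Wang, Y. Hang, H. Ge, H. Zha (2019). Infinite-horizon off-policy policy evaluation with multiple behavior policies. arXiv:1910.04849.
- C. Derman, R. Strauch (1966). A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*
- P. Diaconis, S. Holmes, R. Neal (2000). Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*
- Y. Duan, M. Wainwright (2022). Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.
- T.-H. Fan, P. Ramadge (2021). Explaining off-policy actor-critic from a bias-variance perspective. arXiv:2110.02421.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
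- Y. Hu, S. Wager (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*
- P. Jajoo (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- R. Laroche, R. Tachet des Combes, J. Buckman (2022). Non-Markovian policies occupancy measures. arXiv:2205.13950.
- W. Mou, A. Pananjady, M. Wainwright (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
- D. Precup, R. Sutton, S. Singh (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- M. Rowland, W. Dabney, R. Munos (2020). Adaptive trade-offs in off-policy learning. *AISTATS*.
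- J. Tsitsiklis, B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*.
- J. Tsitsiklis, B. Van Roy (1999). Optimal stopping of Markov processes. *IEEE Trans. Automat. Control*.
- C. Wang, K. Ross (2019). Boosting soft actor-critic: emphasizing recent experience without forgetting the past. arXiv:1906.04009.
- H. Yu, A. R. Mahmood, R. Sutton (2018). On generalized Bellman equations and temporal-difference learning. *JMLR*.

## A Appendix

Throughout, $\eta\le1/10$. It suffices to prove each theorem with $\eta$ replaced by a constant multiple of $\eta$. Asymptotic notation refers to $H\to\infty$, with constants depending only on $\eta,\theta,\Lambda$.

### A.1 The construction of the hard buffer

The parameters are integers $n,L,m\ge1$ and numbers $\beta\in[0,1)$, $C\ge1$ and $\kappa'\in[0,1]$. Put $b=\lceil5\sqrt n/\eta\rceil$, and define $\Delta\ge0$ by $\log\cosh\Delta=\kappa'$.

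Let $\nu$ be the law of a $\pm1$-valued Markov chain $y=(y_0,\dots,y_n)$ with $y_0$ fair and $\mathbb E[y_i|y_{i-1}]=\beta y_{i-1}$. This chain is stationary and reversible. Its *innovations*
$$d_i(y)=y_i-\beta y_{i-1},\qquad1\le i\le n,$$
are martingale differences given $y_0$, each with variance $1-\beta^2$.

**Latent dynamics.** A latent state is either an absorbing state $\dagger$ or a triple $(\ell,u,y)$. Here $0\le\ell<L$ is the time, $u\in\mathbb Z_b$ is the position, and $y$ is the register. Write $x=y_0$. Initially $\ell=0$, $u$ is uniform, and $y\sim\nu$ independently.

The action *stop* leads to $\dagger$, as does every action at time $L-1$. Otherwise, a *move* $\xi\in\{\pm1\}$ increments $\ell$, sets $u'=u+\xi$, and draws a new bit $x'\in\{\pm1\}$ with mean $\beta x$. The register is updated by
$$y'=(x',y_0,\dots,y_{n-1})\ \text{ if }u'\ne0,\qquad y'\sim\nu(\cdot\,|\,y'_0=x')\ \text{ if }u'=0.$$
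We call the second update a *refresh*. The initialization also counts as a refresh.

**States.** Fix maps $F_x$ that send Lebesgue measure on $[0,1)$ to $\nu(\cdot|y_0=x)$. A *key* is a vector $U\in[0,1)^m$. The states of the MDP are $\dagger$ and the tuples $(\ell,u,x,j,v)$ with $j\in\{1,\dots,m\}$ and $v\in[0,1)$. Such a state has register
$$y=F_x(v+U_j\bmod1).$$
To enter a latent state, draw $j$ uniformly, and then draw $v$ uniformly among the values that give the required register. Each key defines a fully observed MDP. The estimator does not know the key.

**Policies.** At every state, $\pi^\pm$ stops with probability $1-1/C$. Otherwise it chooses $\xi$ with probability $e^{\pm\Delta\xi}/(2\cosh\Delta)$. Half of the episodes use $\pi^+$ and half use $\pi^-$. Let $\pi^\circ=(\pi^++\pi^-)/2$, whose moves are fair.

**Lemma 1.** *Under $\pi^+$, $\pi^-$ and $\pi^\circ$, the process is unabsorbed at time $\ell<L$ with probability $C^{-\ell}$. Given this event, $(u,x,j,v)$ is uniform, and $y\sim\nu$ is independent of $u$. Consequently $\pi^D=\pi^\circ$, and $\rho_0$ and $\mu$ do not depend on the key.*

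*Proof.* The actions are independent of the initial position, so $u$ stays uniform. Given the whole path of $u$, both register updates preserve $\nu$. For the shift this follows from reversibility. If $y\sim\nu(\cdot|y_0=x)$, then $v+U_j\bmod1$ is uniform given $(x,j)$, and so is $v$. The two buffer policies thus have equal state occupancies, which gives $\pi^D=\pi^\circ$. ∎

Rewards will depend on the state only through the latent state. Call the buffer with the coordinates $(j,v)$ deleted the *reduced data*.

**Lemma 2.** *Draw the key uniformly. For any two reward models, the total variation distance between the laws of the buffer is at most the distance between the laws of the reduced data, plus $2(NL)^2/m$.*

*Proof.* The latent states, actions, rewards, indices $j$ and values $v+U_j\bmod1$ are jointly independent of $U$. The indices are i.i.d. uniform and independent of the reduced data. There are at most $NL$ of them, so they are distinct except with probability at most $(NL)^2/m$.

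When they are distinct, the coordinates $v$ are i.i.d. uniform given all the variables just listed. Hence, in either model, the buffer is within $(NL)^2/m$ of the reduced data padded with independent uniform labels. ∎

We always take $m\ge H(NL)^2$, so the extra term is $o(1)$.

Call time $\ell$ *intact* if $\ell\ge n$ and $u_{\ell-n+1},\dots,u_\ell$ are all nonzero. The register $y^{(\ell)}$ at time $\ell$ has one of two forms.

- If $\ell$ is intact, then $(y^{(\ell)}_{n-1},y^{(\ell)}_n)=(x_{\ell-n+1},x_{\ell-n})$.
- Otherwise, the last refresh was at a time $\ell-i$ with $0\le i<n$, and $d_n(y^{(\ell)})=d_{n-i}(y^{(\ell-i)})$.

In particular, distinct non-intact times read distinct innovations of refreshed registers.

**Lemma 3.** *Let $n\le\ell<L$, and condition on not stopping before time $\ell$. The probability that $\ell$ is intact does not depend on $\ell$. With fair moves it is some $p\ge1-\eta$. Under $\pi^\pm$ it is at most*
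$$q:=\exp\big(12\sqrt{n\kappa'}/\eta-n\kappa'\big).$$

*Proof.* Let $S_1,\dots,S_n$ be the partial sums of the $n$ moves starting at time $\ell-n$. They are independent of the uniform position $u_{\ell-n}$. Given the moves, the chance of visiting zero is at most $(1+2\max_i|S_i|)/b$. For fair moves, Doob's inequality gives $\mathbb E\max_i|S_i|\le2\sqrt n$. Thus $1-p\le5\sqrt n/b\le\eta$.

An intact time requires $|S_n|\le b$. Under $\pi^\pm$, each sequence of moves has probability $2^{-n}e^{\pm\Delta S_n-n\kappa'}$. The intact probability is therefore at most $e^{\Delta b-n\kappa'}$. Finally, $\Delta^2/2\le e^{\kappa'}-1\le2\kappa'$ and $b\le6\sqrt n/\eta$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

**Part (a).** Let $V(s)=\mathbb E_{a\sim\pi}Q^\pi(s,a)$. Integrating the Bellman equation against $\mu$ and using (1) gives
$$\mathbb E\bar J-J(\pi)=H\,\mathbb E_\mu[Q^\pi(s,a)-V(s)].$$
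By the Lipschitz property, the right side is at most $HL_{\mathcal A}w$ in absolute value. The $N$ returns are independent and lie in $[0,H]$, so $\bar J$ has standard deviation at most $H/(2\sqrt N)$.

**Part (b).** Use the construction with
$$\beta=0,\quad C=1,\quad\kappa'=\kappa,\quad n=\lfloor H/2\rfloor,\quad L=\lceil H^2\rceil.$$
Remove the stop action, and let the agent choose the new bit. An action is now the real number $\xi+\sigma x'$, where $\sigma=\gamma^{n+1}/(2L_{\mathcal A})\le1/2$. The buffer policies choose $x'$ fairly and independently of $\xi$, so Lemmas 1–3 apply unchanged.

For an unknown sign $\varsigma$, the reward is $(1+\varsigma y_n)/2$. At $\dagger$ it is $1/2$. The policy $\pi_\epsilon$ chooses $\xi$ fairly and chooses $x'$ independently with mean $\epsilon$. The target is $\pi_\epsilon$ with $\epsilon=w/\sigma$. Since $\gamma^{n+1}\to e^{-1/2}>1/2$, for large $H$ we have
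$$|\pi/\pi^D-1|=\epsilon\le4L_{\mathcal A}w\le1.$$

*The assumptions hold.* We have $\mathrm{KL}(\pi^D\|\pi^\pm)=\log\cosh\Delta=\kappa$. Moving mass $\epsilon/2$ a distance $2\sigma$ turns $\pi^D$ into $\pi$, and their means differ by $\epsilon\sigma$. Hence $W_1(\pi,\pi^D)=\epsilon\sigma=w$.

Two actions with the same $\xi$ are at distance $2\sigma$. Couple their continuations using the same later actions and refreshes. Only the reward $n+1$ steps later can differ, so the Q values differ by at most $\gamma^{n+1}=2\sigma L_{\mathcal A}$. Actions with different $\xi$ are at distance at least $1$, and their Q values differ by at most $H\le L_{\mathcal A}$.

*The values are separated.* Under $\pi_\epsilon$, the mean of $y^{(\ell)}_n$ is $0$ for $\ell\le n$ and $p\epsilon$ for $n<\ell<L$. Therefore, for every key,
$$J(\pi_\epsilon)=\frac H2+\varsigma\,\frac{\epsilon}{2}\,p\,\gamma^{n+1}(1-\gamma^{L-n-1})H.\tag{4}$$
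For the target, the second term equals $\varsigma p(1-o(1))HL_{\mathcal A}w$.

*The signs are indistinguishable.* Condition on all positions, actions and bits $x$. At non-intact times, the values $y_n^{(\ell)}$ are independent fair signs. If no episode has an intact time, the rewards thus have the same conditional law for both values of $\varsigma$.

By Lemmas 2 and 3, the two key-averaged laws of the buffer are at total variation distance at most $NLq+o(1)$. Since $H^2\le e^{\kappa H/8}$ and $\kappa H\to\infty$,
$$NLq\le2\exp\big(\kappa H(\tfrac14+\tfrac18-\tfrac12+o(1))\big)=o(1).$$

Any estimate has errors for the two signs that sum to at least the gap in (4). Integrate this against the common part of the two laws. The error averaged over keys and signs is at least $(1-\eta-o(1))HL_{\mathcal A}w$, and some member attains this average. ∎

**Corollary 1.** By (4), $\partial_\epsilon J(\pi_\epsilon)$ has sign $\varsigma$. Its size is at least $(0.45\,e^{-1/2}-o(1))H\ge H/4$. The two laws are at distance $o(1)$, so every test for $\varsigma$ has average error at least $1/2-o(1)$. ∎

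### A.3 Proof of the lower bound in Theorem 2

Write $n_*=(\log M)/\kappa$. We first treat the main case $\lambda^{n_*}\ge\eta$.

Since $(1-\theta)/H\le1-\lambda\le1/H$, this case has $n_*=O(H)$. Thus $\kappa=\Omega((\log H)/H)$ and $\log C=o(\kappa)$. Use the construction with
$$\beta=\sqrt\lambda,\quad\kappa'=\kappa-\log C,\quad n=\lceil(1+\eta)n_*\rceil,\quad L=\Big\lceil\frac{n+2/(1-\lambda)}{\eta}\Big\rceil.$$
For large $H$ we have $n\le(1+2\eta)n_*$, $\lambda^n\ge\eta^2$ and $L=\Theta(H)$.

The target $\pi$ moves fairly and never stops. It satisfies $\pi\le C\pi^D$ and $\mathrm{KL}(\pi\|\pi^\pm)=\log C+\kappa'=\kappa$. Also
$$\pi/\pi^\pm\le Ce^\Delta\cosh\Delta\le2Ce^{2\kappa'}\le2e^2<\Lambda.$$
So (A1) and (A2) hold.

Put $c_\ell=(C/\gamma)^{\ell/2}$, so that $c_L=O(1)$. A move at time $\ell$ earns a $\pm1$ reward with mean $\delta c_\ell\,d_n(y)$. All other rewards are zero. This is a valid model whenever $0\le\delta\le1/(2c_L)$. Denote the target's Q function by $Q_\delta$.

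**Lemma 4.** *We have $Q_\delta=\delta(\phi+\psi)$, where $\phi$ depends only on $(\ell,u,x)$ and the action, $|\phi|\le c_L$, and $\psi\perp\phi$ in $L^2(\mu)$. The norms of $\phi$ and $\psi$ do not depend on the key or on $\delta$, and*
$$\|\phi\|^2\ge(1-\eta)^3\frac{L}{CH}\lambda^n,\qquad\|\psi\|^2\le\frac{L}{CH}(1-\lambda^n).$$

*Proof.* Set $\phi=\psi=0$ at $\dagger$ and for the stop action. For a move $\xi$ from $(\ell,u,y)$, the identity $\gamma c_{\ell+1}/c_\ell=\beta$ gives
$$Q_\delta=\delta c_\ell\sum_{t=0}^{L-\ell-1}\beta^t\,\mathbb E^\pi\big[d_n(y^{(\ell+t)})\,\big|\,u,y,\xi\big].$$
Let $h_t(u,\xi)$ be the conditional probability of no refresh at the times in $(\ell+(t-n)_+,\ \ell+t]$. If such a refresh occurs, the reward reads an innovation drawn after time $\ell$, which has mean zero. Otherwise it reads $d_{n-t}(y)$ when $t<n$, and $x_{\ell+t-n}-\beta x_{\ell+t-n+1}$ when $t\ge n$.

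The bits $x$ evolve independently of the positions. So the conditional expectation above is
$$h_t\,d_{n-t}(y)\quad(t<n),\qquad h_t\,\beta^{t-n}(1-\lambda)\,x\quad(t\ge n).$$
Accordingly, define
$$\psi=c_\ell\sum_{t<\min(n,L-\ell)}\beta^th_t\,d_{n-t}(y),\qquad\phi=c_\ell\,x\,g_\ell,\qquad g_\ell=(1-\lambda)\sum_{t=n}^{L-\ell-1}\beta^{2t-n}h_t.$$
Note that $0\le g_\ell\le1$.

By Lemma 1, the moves at time $\ell$ have $\mu$-mass $(1-\gamma)\gamma^\ell C^{-\ell-1}=1/(CHc_\ell^2)$. On this set, $u$ is uniform, $\xi$ is fair and $y\sim\nu$, all independently.

The innovations are centered given $(u,\xi,x)$, so $\psi\perp\phi$. They are also mutually orthogonal. Hence each time $\ell$ contributes at most
$$\frac1{CH}\sum_{t<n}\lambda^t(1-\lambda)=\frac{1-\lambda^n}{CH}$$
to $\|\psi\|^2$.

For $t\ge n$, the mean of $h_t$ is $p$. The mean of $g_\ell$ is therefore $p\beta^n(1-\lambda^{(L-\ell-n)_+})$. By Jensen's inequality,
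$$\|\phi\|^2\ge\frac{p^2\lambda^n}{CH}\sum_{i=1}^{L-n}(1-\lambda^i)^2\ge\frac{p^2\lambda^n}{CH}\Big(L-n-\frac2{1-\lambda}\Big).$$
The choice of $L$ and the bound $p\ge1-\eta$ finish the proof. ∎

Take $\mathcal F=\mathrm{span}\{\phi\}$. Since $\|\phi\|=\Omega(1)$ and $\sup|\phi|=O(1)$, (A3) holds. Choose $\delta$ so that
$$\|Q_\delta\|^2=\frac{M}{\eta^3N}.$$
Then $\delta^2=O(M/N)=o(1)$, so the reward model is valid.

**Lemma 5.** *With a uniform key, the laws of the buffer for parameters $\delta$ and $0$ are at total variation distance $o(1)$.*

*Proof.* Condition on the positions, actions and bits $x$ of one episode. The probability of a reward sequence is the conditional expectation of
$$\prod_\ell\tfrac12\big(1+r_\ell\,\delta c_\ell\,d_n(y^{(\ell)})\big),$$
where the product runs over the times at which a move is made. The factors at intact times are determined by the conditioning.

The other factors contain distinct innovations of refreshed registers. These registers are conditionally independent, and the innovations of each are martingale differences. Every nonempty product of distinct innovations therefore has mean zero.

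It follows that the rewards are conditionally independent. They are fair at non-intact times, and their means at intact times are at most $2\delta c_L$ in absolute value. A sign with mean $a$ has KL divergence at most $a^2$ from a fair sign. The KL divergence between the laws of the reduced data is thus at most
$$4NLq\,\delta^2c_L^2=O(HMq).$$

Since $n\kappa'=(1+\eta+o(1))\log M$, Lemma 3 gives $q\le M^{-1-\eta/2}$ for large $H$. The divergence is $O(HM^{-\eta/2})=o(1)$ when $k\ge4/\eta$. Apply Pinsker's inequality and Lemma 2. ∎

**Completing the proof.** Suppose an estimator satisfies (2). Its side information is the same for all keys and for both parameters. With parameter $0$ the Q function vanishes, so $\mathbb E\|\hat Q\|^2\le M/N$. By Markov's inequality, $\|\hat Q\|\le\eta\|Q_\delta\|$ with probability at least $1-\eta$.

By Lemma 5, for some key this event has probability at least $1-2\eta$ under parameter $\delta$. For that key, the root mean squared error is at least $(1-3\eta)\|Q_\delta\|$. Since $\sqrt{M/N}\le\eta\|Q_\delta\|$, the guarantee (2) forces
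$$\alpha\ge(1-4\eta)\,\frac{\|Q_\delta\|}{\min_{f\in\mathcal F}\|f-Q_\delta\|}.\tag{5}$$
By Lemma 4 and the concavity of $t\mapsto1-\lambda^t$, the square of this ratio is
$$1+\frac{\|\phi\|^2}{\|\psi\|^2}\ge\frac{(1-\eta)^3}{1-\lambda^n}\ge\frac{(1-\eta)^3}{(1+2\eta)(1-\lambda^{n_*})}.$$
This proves the lower bound in the main case.

If $\lambda^{n_*}<\eta$, it suffices to show $\alpha\ge1-4\eta$. Use $n=L=1$, $\beta=\kappa'=0$ and no stopping, and let $\mathcal F$ be the constants. Then $Q_\delta=\delta y_1$ at time $0$ and vanishes elsewhere. It is orthogonal to $\mathcal F$, and $\|Q_\delta\|^2=\delta^2/H$. The same choice of $\|Q_\delta\|$ is valid because $N\ge H^2M$. No time is intact, so the conclusion of Lemma 5 holds. Hence (5) applies with ratio one. ∎

**Remark.** When $\theta=0$, the target may be included in the buffer. Replace one episode of $\pi^+$ and one of $\pi^-$ by episodes of $\pi$. This leaves $\mu$ unchanged and adds only $O(L\delta^2c_L^2)=O(1/H)$ to the divergence in Lemma 5.

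### A.4 Proof of Proposition 2 and the upper bound in Theorem 2

Let $\mathbb P'$ be the law under which $e$ is uniform, $z_0\sim\rho^{\pi^e}$, and all later actions follow $\pi$. Then $(z_t)$ is the chain of $\pi$ started from $\mu$. Given $(e,z_0)$, the weight $R_\tau$ is the likelihood ratio of $\mathbb P'$ to the sampling law up to the bounded stopping time $\tau$. Write $Q=Q^\pi$.

**Lemma 6.** $\mathbb P'(\tau<n\mid e,z_0)\le\zeta$.

*Proof.* For $0\le c\le1$ and $X\le\log\Lambda$,
$$e^{cX}\le1+cX+c^2\Lambda\,(e^{-X}-1+X).$$
For $X\le0$, this follows from $e^{cX}-1-cX\le c^2X^2/2\le c^2(e^{-X}-1+X)$. For $X\ge0$, comparing power series gives
$$e^{cX}-1-cX\le c^2(e^X-1-X)\le c^2e^X(e^{-X}-1+X).$$

Take $X=\log(d\pi/d\pi^e)$, with the action drawn from $\pi$. Then $\mathbb EX\le\kappa$ and $\mathbb Ee^{-X}\le1$. Hence $R_t^c\,e^{-t(c+\Lambda c^2)\kappa}$ is a nonnegative supermartingale under $\mathbb P'$. The maximal inequality bounds the probability that $R_t>K$ for some $t\le n$ by $e^{-n\kappa(c\eta-\Lambda c^2)}$. Take $c=\eta/(2\Lambda)$. ∎

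**Lemma 7.** *The operator $(Gf)(z)=\mathbb E'[\gamma^\tau f(z_\tau)\mid z_0=z]$ has norm at most $\chi$ on $L^2(\mu)$.*

*Proof.* By (1) and (A1), one step of the chain sends $\mu$ to a measure at most $(C/\gamma)\mu$. Thus $\mathbb E'[\gamma^{2t}f(z_t)^2]\le\lambda^t\|f\|^2$.

Let $\|f\|=\|g\|=1$, and split according to whether $\tau=n$. Cauchy–Schwarz and Lemma 6 give
$$\big|\mathbb E'[g(z_0)\gamma^\tau f(z_\tau)]\big|\le\lambda^{n/2}+\Big(\mathbb E'[g(z_0)^2\mathbf 1_{\tau<n}]\sum_{t<n}\lambda^t\Big)^{1/2}\le\chi.\qquad∎$$

**Proof of Proposition 2.** The algorithm does not depend on the choice of basis, so assume $\phi$ is orthonormal. Then $|\phi(z)|_2\le B$ by (A3). Let $\Pi$ be the orthogonal projection onto $\mathcal F$.

*Bias.* The Bellman equation at time $\tau$ gives
$$\mathbb E'\Big[\sum_{t<\tau}\gamma^tr_t\,\Big|\,z_0\Big]=(Q-GQ)(z_0).$$
Consequently,
$$\bar A:=\mathbb E\hat A=I-\mathbb E_\mu[\phi\,(G\phi)^\top],\qquad\bar Y:=\mathbb E\hat Y=\mathbb E_\mu[\phi\,(Q-GQ)].$$
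The smallest singular value of $\bar A$ is at least $1-\chi$, and $|\bar Y|_2\le H$. Let $\omega=\bar A^{-1}\bar Y$ and $\bar f=\phi^\top\omega$. Then $|\omega|_2\le H/(1-\chi)$ and $\bar f-\Pi Q=\Pi G(\bar f-Q)$. By Pythagoras,
$$\|\bar f-Q\|^2\le\chi^2\|\bar f-Q\|^2+\|\Pi Q-Q\|^2.$$
Hence $\|\bar f-Q\|\le(1-\chi^2)^{-1/2}\|\Pi Q-Q\|$.

*Variance.* Put $D=\Lambda K$. Since $R_\tau\le D$ and $\mathbb ER_\tau=1$, we have $\mathbb ER_\tau^2\le D$. Therefore $\mathbb E\|A_e\|_F^2\le4B^4D$ and $\mathbb E|Y_e|_2^2\le B^2H^2D$. The episodes are independent and $\hat Y-\hat A\omega$ has mean zero, so
$$\mathbb E\|\hat A-\bar A\|_F^2\le\frac{4B^4D}{N},\qquad\mathbb E|\hat Y-\hat A\omega|_2^2\le\frac{10B^4H^2D}{N(1-\chi)^2}.$$

Consider the event $\|\hat A-\bar A\|_F\le(1-\chi)/2$. Clipping cannot increase the error, so on this event
$$\|\hat Q-Q\|\le\|\bar f-Q\|+\frac{2}{1-\chi}\,|\hat Y-\hat A\omega|_2.$$
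The complement has probability at most $16B^4D/(N(1-\chi)^2)$, and there the error is at most $2H$.

Thus $\|\hat Q-Q\|\le\|\bar f-Q\|+Z$, where
$$\mathbb EZ^2\le\frac{(40+64)B^4H^2D}{N(1-\chi)^4}.$$
Minkowski's inequality completes the proof. ∎

**Upper bound in Theorem 2.** Take $n=\lfloor(1-\eta)n_*\rfloor$ and $k\ge32\Lambda/\eta^2$. For large $H$ we have $n\ge(1-2\eta)n_*$. Hence
$$K\le M^{1-\eta^2},\qquad\zeta\le M^{-\eta^2/(8\Lambda)}\le H^{-4}.$$
It follows that $\chi=\lambda^{n/2}+O(H^{-3/2})$. Since $1-\lambda^{n/2}=\Omega(1/H)$, we get $1-\chi=\Omega(1/H)$ and
$$1-\chi^2=(1-o(1))(1-\lambda^n)\ge(1-2\eta-o(1))(1-\lambda^{n_*}).$$
The variance constant in Proposition 2 is $O(H^{10}M^{1-\eta^2})$, which is at most $M$ for large $H$. ∎

### A.5 Proof of Proposition 1

Each estimator below averages independent unbiased terms. We bound the $L^2$ norm of one term by Minkowski's inequality.

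(a) Use $\sum_t\gamma^tr_t\prod_{i=0}^t(\pi/\pi^D)(a_i|s_i)$. Each ratio has conditional second moment at most $1+1/H\le1/\gamma$. The norm is at most $\sum_t\gamma^{(t-1)/2}\le3H$.

(b) Use $\sum_t\gamma^tr_t\sum_{i\le t}\partial_\epsilon\log\pi_\epsilon(a_i|s_i)$ at $\epsilon=0$. The scores are martingale differences of size one. The norm is at most $\sum_t\gamma^t\sqrt{t+1}\le H^{3/2}$.

(c) Let $\phi$ be an orthonormal basis of $\mathcal F$, and draw $z_0$ as in Algorithm 1. The vector $\phi(z_0)\sum_t\gamma^tR_tr_t$ is unbiased for the coefficients of $\Pi Q^\pi$. Since $\mathbb ER_t^2\le C^t\le\gamma^{-t}$, its norm is at most $B\sum_t\gamma^{t/2}\le2BH$. The triangle inequality gives (2) with $\alpha=1$. ∎
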